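# How Large Is the RLCT Gap? Sharp Margins for Causal Discovery under Unobserved Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bayesian scores for linear Gaussian acyclic directed mixed graphs (ADMGs) reject an oversized graph because its real log-canonical threshold (RLCT) exceeds that of the true graph. This gap is known to be positive, and we determine how small it can be. On $p$ variables, every superfluous dimension costs at least $1/(2(p-1))$, and this constant is optimal for each $p$. The smallest gap over all pairs of graphs has order $1/p$, and every positive rational number is the gap of some pair. Two common restrictions remove the dependence on $p$. The gap is at least $1/2$ when the competing graph is bow-free, and at least $1/4$ when the true graph is a DAG or a maximal ancestral graph. Both values are attained. These results give posterior contraction rates for the algebraic equivalence class and show how accurately the WBIC must be approximated.

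## 1 INTRODUCTION

A score for causal discovery must reject graphs that cannot fit the data, as well as graphs that fit but impose too few constraints. The first kind lose by an amount linear in the sample size $n$. The second kind lose only by a multiple of $\log n$, so they govern the rate of learning. In regular models, each superfluous dimension adds $\frac12\log n$ to the negative log evidence.

Under unobserved confounding, the candidates are acyclic directed mixed graphs (ADMGs), whose models can be singular. The coefficient of $\log n$ is then the *real log-canonical threshold* (RLCT), both in the evidence and in the Widely Applicable Bayesian Information Criterion (WBIC) (Watanabe, 2009, 2013). Zhou, Ng, and Zhang (2026) prove that, for almost every generating parameter, a graph that fits the truth but lies outside its algebraic equivalence class has a strictly larger RLCT. Consistency of the WBIC follows.

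Their argument gives no lower bound on this gap. Its size matters, because it is the exponent at which the posterior discards the wrong graph and the margin that an approximate score must resolve. We therefore ask: *how small can the RLCT gap between two ADMGs be?*

The answer has three parts. (1) The gap is at least the difference in dimension divided by $2(p-1)$, with equality for an instrumental-variable model. (2) The sharp lower bound is $1/2$ for bow-free competitors and $1/4$ for maximal ancestral truths. (3) For every $m$, there are two graphs on $O(m)$ vertices that differ in one edge and have gap exactly $1/(2m)$. The worst case thus has order $1/p$. Related work and all proofs appear in the appendices.

### 1.1 Preliminaries

An ADMG $\mathcal G$ on $p\ge3$ vertices defines the system $X=\Lambda X+U$ with $U\sim\mathcal N(0,\Omega)$. The entry $\Lambda_{ij}$ is free if $j\to i$ is an edge, the entry $\omega_{ij}$ of $\Omega$ is free if $i=j$ or $i\leftrightarrow j$, and all other entries vanish. A *bow* is a pair of vertices joined by edges of both types. The parameters $\theta=(\Lambda,\Omega)$ with $\Omega\succ0$ form an open set $\Theta_{\mathcal G}\subset\mathbb R^{k_{\mathcal G}}$, and the covariance of $X$ is given by the polynomial map
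$$\phi_{\mathcal G}(\theta)=T\Omega T^\top,\qquad T=(I-\Lambda)^{-1}.$$
The Zariski closure $V_{\mathcal G}$ of its image is irreducible, and its dimension $d_{\mathcal G}$ is the maximal rank of $D\phi_{\mathcal G}$. Graphs with the same closure form an *algebraic equivalence class* (AEC) (van Ommen and Mooij, 2017).

As in Zhou et al. (2026), a prior $\Pi_{\mathcal G}$ has a positive analytic density on a compact semialgebraic set $W_{\mathcal G}\subset\Theta_{\mathcal G}$ that is the closure of its interior. On $W_{\mathcal G}$, the Kullback–Leibler divergence from $q=\mathcal N(0,S)$ is comparable to $\|\phi_{\mathcal G}(\theta)-S\|^2$. The RLCT $\lambda_{\mathcal G}(S)$ is therefore characterized by
$$\Pi_{\mathcal G}\{\theta:\|\phi_{\mathcal G}(\theta)-S\|\le\delta\}=\delta^{2\lambda_{\mathcal G}(S)+o(1)},\qquad\delta\downarrow0,\tag{1}$$
and we set it to $\infty$ if $S\notin\phi_{\mathcal G}(W_{\mathcal G})$. When it is finite, the WBIC and the negative log evidence of $n$ i.i.d. observations from $q$ both have the form
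$$-\sum_{i=1}^n\log q(x_i)+\lambda_{\mathcal G}(S)\log n+o_P(\log n)\tag{2}$$
(Watanabe, 2009, 2013; the hypotheses are verified in Zhou et al., 2026, Lemma 10).

Let $S=\phi_{\mathcal G^*}(\theta^*)$. For $\Pi_{\mathcal G^*}$-almost every $\theta^*$, we have $\lambda_{\mathcal G^*}(S)=d_{\mathcal G^*}/2$, and $S\in V_{\mathcal G}$ implies $V_{\mathcal G^*}\subseteq V_{\mathcal G}$ (Zhou et al., 2026, Lemmas 3, 12, and 13).

## 2 THE SIZE OF THE RLCT GAP

One might expect a wrong graph to pay at least the regular price of $1/2$. This fails already on four vertices.

**Example 1.** Let $\mathcal G^*$ have edges $2\to3$, $2\to4$, and $1\leftrightarrow j$ for $j=2,3,4$. Its nine parameters are identified by regression, and its only constraint is $X_3\perp X_4\mid X_2$. Let $\mathcal G$ add the edge $1\to2$ with coefficient $t$. Under $\mathcal G$,
$$\sigma_{22}\sigma_{34}-\sigma_{23}\sigma_{24}=-\operatorname{Cov}(X_2,U_3)\operatorname{Cov}(X_2,U_4)=-t^2\omega_{13}\omega_{14}.\tag{3}$$
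The new edge breaks the constraint only at second order. The data confine $t$ to an interval of length about $n^{-1/4}$, and the edge costs $\frac14\log n$. ■

**Definition 1 (RLCT gap).** A pair $(\mathcal G^*,\mathcal G)$ is *nested* if $V_{\mathcal G^*}\subsetneq V_{\mathcal G}$. Put
$$\gamma(\theta^*)=\lambda_{\mathcal G}(\phi_{\mathcal G^*}(\theta^*))-\tfrac12d_{\mathcal G^*}.$$
The pair has *gap at least $g$* if, outside a Lebesgue-null set of $\theta^*\in\Theta_{\mathcal G^*}$, we have $\gamma(\theta^*)\ge g$ for every prior on $\mathcal G$. When $\mathcal G^*$ is a subgraph of $\mathcal G$, the pair has *gap exactly $g$* if, in addition, equality holds off a null set whenever $\theta^*\in\operatorname{int}W_{\mathcal G}$.

The first result limits how far singularities can discount a dimension.

**Theorem 2 (Price of a dimension).** *Every nested pair on $p$ vertices has gap at least*
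$$\frac{d_{\mathcal G}-d_{\mathcal G^*}}{2(p-1)}.$$
*For every $p\ge3$, some nested pair has gap exactly equal to this bound.*

The proof does not use the polynomial constraints of $\mathcal G^*$, whose degrees are hard to control. It uses the Jacobian of $\mathcal G$, which in suitable coordinates is controlled by a polynomial of degree at most $p-2$ in each variable.

**Example 2 (A superfluous instrument).** Let $\mathcal G^*$ have edges $2\to j$ for $j\ge3$ and all bidirected edges among $2,\dots,p$. Its variety is $\{\sigma_{12}=\dots=\sigma_{1p}=0\}$. Let $\mathcal G$ add $1\to2$. Vertex 1 is now an instrument, with $\Lambda_{21}=\sigma_{12}/\sigma_{11}$ and $\Lambda_{j2}=\sigma_{1j}/\sigma_{12}$, so all $\binom{p+1}2$ parameters are generically identified. One edge has added $p-1$ dimensions, and the gap is exactly $1/2$. ■

### 2.1 Dimension-Free Gaps

Two standard graph classes admit bounds that do not depend on $p$. Bow-free graphs form one of the search spaces of Bhattacharya et al. (2021). Maximal ancestral graphs (Richardson and Spirtes, 2002), taken here without undirected edges, include all DAGs.

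**Theorem 3 (Dimension-free gaps).** *Let $(\mathcal G^*,\mathcal G)$ be nested.*

*(i) If $\mathcal G$ is bow-free, the gap is at least $1/2$.*

*(ii) If $\mathcal G^*$ is a maximal ancestral graph, the gap is at least $1/4$.*

*Both constants are attained for every $p\ge4$.*

Part (i) holds even when the truth is a singular point of the bow-free model. Part (ii) shows that Example 1 is a worst case for conditional-independence truths, however many variables and bows the competitor has.

## 3 GRAPHS WITH SMALL GAPS

Without these restrictions, an edge can remain invisible to any prescribed order.

**Theorem 4 (Small gaps).** *For every integer $m\ge1$ there is a nested pair $(\mathcal G_m^*,\mathcal G_m)$ with gap exactly $1/(2m)$. The graph $\mathcal G_m$ is $\mathcal G_m^*$ plus one bidirected edge, and the dimensions differ by one. If $m$ has $k$ binary digits, the graphs have $2^{k+3}+14$ vertices.*

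The construction rests on a squaring identity. If $w\in SL_2$ has lower-left entry $c$, then
$$w\begin{pmatrix}1&\xi\\0&1\end{pmatrix}w^{-1}\quad\text{has lower-left entry}\quad-\xi c^2.\tag{4}$$
Iterating gives a product of $O(m)$ matrices with an entry proportional to $t^m$. We embed the factors in covariance blocks and use free parameters to hide everything except that entry. Theorem 2 shows that a gap of $1/(2m)$ requires more than $m$ vertices, so the size is optimal up to a constant factor.

**Corollary 5.** *Let $\gamma_p$ be the largest $g$ such that every nested pair on $p$ vertices has gap at least $g$. For $p>30$,*
$$\frac1{2(p-1)}\le\gamma_p\le\frac8{p-30}.$$
*Moreover, every positive rational number is the exact gap of some nested pair.*

Table 1: The smallest RLCT gap on $p\ge4$ vertices.

| True graph | Bow-free competitor | Arbitrary competitor |
|---|---|---|
| Maximal ancestral | $1/2$ | $1/4$ |
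| Arbitrary | $1/2$ | $\Theta(1/p)$ |

## 4 CONSEQUENCES FOR CAUSAL DISCOVERY

Expansion (2) turns these bounds into statements about scores.

**Corollary 6 (Rates and tolerance).** *Give positive prior probability to each graph in a family of ADMGs on $p$ vertices containing $\mathcal G^*$. For $\Pi_{\mathcal G^*}$-almost every $\theta^*$, the following hold.*

*(i) The posterior probability of the graphs outside $\mathrm{AEC}(\mathcal G^*)$ is at most $n^{-1/(2(p-1))+o_P(1)}$.*

*(ii) Let $\eta<1/(4(p-1))$. If a score is within $\eta\log n$ of the WBIC on every graph with probability tending to one, then its minimizer lies in $\mathrm{AEC}(\mathcal G^*)$ with probability tending to one.*

*(iii) For the family $\{\mathcal G_m^*,\mathcal G_m\}$ with truth $\mathcal G_m^*$ and $\theta^*\in\operatorname{int}W_{\mathcal G_m}$, the wrong graph has posterior probability $n^{-1/(2m)+o_P(1)}$. Score errors of size $\eta\log n$ with $\eta>1/(4m)$ can reverse the ranking.*

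Thus an error of order $(\log n)/p$ is the worst-case tolerance for a Monte Carlo or variational approximation of the WBIC. In part (iii), the BIC charges $\frac12\log n$ for the extra edge, which is $m$ times the charge made by the evidence it is meant to approximate.

## 5 CONCLUSION

Singularities can reduce the price of a superfluous dimension by a factor of $p-1$ and no more. The smallest total gap has order $1/p$ in general, and it is a constant for bow-free competitors or maximal ancestral truths. We have not determined the leading constant of $\gamma_p$, where our bounds differ asymptotically by a factor of 16. We also do not know whether a bow-free truth suffices for a dimension-free gap.

# Supplementary Materials

## A RELATED WORK

**Singular model selection.** The closest result is Lemma 3 of Zhou et al. (2026), which shows that the gap is positive. Drton and Plummer (2017) assume a strict ordering of Bayesian complexities to prove consistency of their singular BIC. Exact RLCTs are known for special Gaussian families, such as latent forests (Drton et al., 2017). For DAGs, Lungu et al. (2025) show that the posterior of a non-maximal true graph converges no faster than $n^{-1/2}$.

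**Geometry of graphical models.** Lin et al. (2014) use RLCTs to measure tubes around partial-correlation hypersurfaces of DAGs. Evans (2020) relates the difficulty of model selection to tangency between models. In Theorem 4, by contrast, the smaller variety is a hypersurface in the full covariance space, and the slow rate comes from the parametrization. We use the Jacobian reduction of Foygel et al. (2012) and the recursive identification of bow-free graphs due to Brito and Pearl (2002).

**Analytic and algebraic tools.** Lemma 7 is a classical sublevel estimate (see Carbery et al., 1999). The Hölder step in Theorem 2 follows the idea of Glazer et al. (2022, Theorem 1.1), who control pushforward measures by the threshold of the Jacobian ideal. Identity (4) is the iteration behind Shimizu's lemma (1963). Computing with products of elementary matrices follows Ben-Or and Cleve (1992), and hiding the factors between free matrices resembles Kilian's randomization (1988).

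**Positioning.** Our contributions are the sharp degree bound for ADMG Jacobians, the resulting gap bounds, and the realization of high-order vanishing by a pair of ADMGs of linear size.

## B PROOFS OF THEOREMS 2 AND 3

Fix a nested pair. Write $\phi=\phi_{\mathcal G}$, $\phi^*=\phi_{\mathcal G^*}$, $d=d_{\mathcal G^*}$, and $S=\phi^*(\theta^*)$. Lebesgue measure is denoted by $|\cdot|$. Constants may depend on everything except $\delta$.

### B.1 Volume estimates

**Lemma 7.** *Let $h\ne0$ be a polynomial of degree at most $\mu\ge1$ in each variable. Then $|h|^{-s}$ is locally integrable for $0<s<1/\mu$.*

*Proof.* We induct on the number of variables. Let $h_0(x')x_1^e$ be the leading term of $h$ in $x_1$, so $e\le\mu$. Where $h_0(x')\neq0$, factor $h=h_0\prod_{j\le e}(x_1-z_j)$ over $\mathbb C$. Since $se<1$, the integral $\int_{-R}^R|x_1-z|^{-se}dx_1$ is bounded uniformly in $z\in\mathbb C$. Hölder's inequality gives $\int_{-R}^R|h|^{-s}dx_1\le C|h_0(x')|^{-s}$, and the induction hypothesis applies to $h_0$. $\square$

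Let $\Theta'\subseteq\Theta_{\mathcal G^*}$ be any open set of full measure on which $D\phi^*$ has rank $d$. For a closed ball $Q\subset\Theta'$, the constant-rank theorem and compactness give two facts:

- (a) $|\{\theta^*\in Q:\|\phi^*(\theta^*)-\Sigma\|\le\delta\}|\le C\delta^d$, uniformly in $\Sigma$.
- (b) $\phi^*(Q)$ is covered by $O(\delta^{-d})$ balls of radius $\delta$.

For compact $W\subset\Theta_{\mathcal G}$, define the tube
$$E_\delta=\{\theta\in W:\operatorname{dist}(\phi(\theta),\phi^*(Q))\le\delta\}.$$

**Lemma 8.** *If $|E_\delta|=O(\delta^a)$ for all such $Q$ and $W$ and all $0<a<a_0$, then the gap is at least $a_0/2$.*

*Proof.* Let $v_\delta(\theta^*)=|\{\theta\in W:\|\phi(\theta)-\phi^*(\theta^*)\|\le\delta\}|$. By Fubini's theorem and (a), $\int_Qv_\delta\le C\delta^d|E_\delta|$. Hence, for every $a<a_0$,
$$\int_Q\sum_{j\ge1}2^{j(d+a)}v_{2^{-j}}(\theta^*)\,d\theta^*<\infty.$$
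It follows that $v_{2^{-j}}(\theta^*)=O(2^{-j(d+a)})$ for almost every $\theta^*\in Q$. By (1), $2\lambda_{\mathcal G}(S)\ge d+a$ for every prior supported in $W$. To finish, take countably many balls covering $\Theta'$, a compact exhaustion of $\Theta_{\mathcal G}$, and a sequence $a\uparrow a_0$. $\square$

**Lemma 9.** *Let $f$ be analytic on an open set $\mathcal U$ that contains $\phi^*(\theta^*)$ for almost every $\theta^*$, and let $f\circ\phi^*=0$ wherever it is defined. Suppose that $h=h'\cdot(f\circ\phi)$ on $\phi^{-1}(\mathcal U)$ for polynomials $h\ne0$ and $h'$. If $h$ has degree at most $\mu$ in each variable of some linear coordinate system, then the gap is at least $1/(2\mu)$.*

*Proof.* Shrink $\Theta'$ so that $\phi^*(\Theta')\subset\mathcal U$. The function $f$ vanishes on the compact set $\phi^*(Q)$ and is Lipschitz near it, so $|h|\le C\delta$ on $E_\delta$ for small $\delta$. Thus $|E_\delta|\le(C\delta)^a\int_W|h|^{-a}$. Apply Lemmas 7 and 8. $\square$

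The next lemma supplies the matching upper bounds.

**Lemma 10.** *Let $\mathcal G$ be $\mathcal G^*$ plus one edge with parameter $t$, and let $\theta^*\in\Theta'\cap\operatorname{int}W_{\mathcal G}$.*

*(i) We have $\gamma(\theta^*)\le1/2$.*

*(ii) Suppose that $d=\binom{p+1}2-1$, that $f$ is analytic with nonzero gradient at $S$, and that $|f\circ\phi|\le C|t|^m$ near $\theta^*$. Then $\gamma(\theta^*)\le1/(2m)$.*

*Proof.* For (i), the parameters of $\mathcal G^*$ near $\theta^*$ whose image is within $\delta/2$ of $S$ have volume at least $c\delta^d$. Allowing $|t|\le c\delta$, with $c$ small, keeps the image within $\delta$ of $S$. Now use (1).

For (ii), choose local covariance coordinates $(y,f)$ centered at $S$. Since $\phi^*$ has rank $d$ and maps into $\{f=0\}$, the map $(y\circ\phi,t)$ is a submersion at $\theta^*$. The nearby parameters with $\|y\circ\phi\|\le c\delta$ and $|t|\le c\delta^{1/m}$ therefore have volume at least $c'\delta^{d+1/m}$. For small $c$ they map within $\delta$ of $S$, and (1) applies again. $\square$

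### B.2 Rank-one coordinates

Write
$$\Omega=\sum_au_a\,e_ae_a^\top+\sum_{a\leftrightarrow b}u_{ab}\,(e_a+e_b)(e_a+e_b)^\top.$$
The $u$'s and the free entries of $\Lambda$ are linear coordinates on $\Theta_{\mathcal G}$, which we call *rank-one coordinates*. For an edge $a\to b$, acyclicity gives $T_{ab}=0$, so increasing $\Lambda_{ba}$ by $s$ changes $T$ by exactly $s\,Te_be_a^\top T$. Consequently, each of $T$, $\Omega$, and
$$M=T\Omega$$
is affine in each coordinate, with a slope of rank at most one. We will use the fact that if a matrix is affine in a variable with slope of rank $r$, then all its minors have degree at most $r$ in that variable.

**Lemma 11.** *There is a polynomial $h\neq0$, of degree at most $p-2$ in each rank-one coordinate, such that $|h|\le C\sum_\Delta|\Delta|$ on each compact $W\subset\Theta_{\mathcal G}$. Here $\Delta$ ranges over the $d_{\mathcal G}\times d_{\mathcal G}$ minors of $D\phi$.*

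*Proof.* We first reduce the Jacobian and then bound its slope in each coordinate. Differentiation gives
$$T^{-1}\,D\phi(\dot\Lambda,\dot\Omega)\,T^{-\top}=\dot\Omega+\dot\Lambda M+(\dot\Lambda M)^\top.$$
The right side is a block-triangular linear map. One diagonal block is the identity on the free entries of $\dot\Omega$. The other is
$$J(\dot\Lambda)=\big((\dot\Lambda M)_{ij}+(\dot\Lambda M)_{ji}\big)_{\{i,j\}},$$
with one row for each pair $i\ne j$ that has no bidirected edge. Let $h_0$ be a minor of $J$ of the largest size that does not vanish identically, with $h_0=1$ if $J=0$. Up to sign, $h_0$ is a $d_{\mathcal G}\times d_{\mathcal G}$ minor of the whole map. By Cauchy–Binet it is a combination of the $\Delta$'s with polynomial coefficients, so $|h_0|\le C\sum|\Delta|$ on $W$.

If $M$ has slope $vw^\top$ in some coordinate, then $J$ has slope
$$\dot\Lambda\mapsto(z_iw_j+z_jw_i)_{\{i,j\}},\qquad z=\dot\Lambda v.$$
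There are three cases.

- For $\Lambda_{ba}$, we have $v=Te_b$, so $z$ is supported on the proper descendants of $b$. Thus $z_a=z_b=0$, and the rank is at most $p-2$.
- For $u_{ab}$, we have $w=e_a+e_b$. The pair $\{a,b\}$ is not a row, so every nonzero row equals $z_i$ for some $i\notin\{a,b\}$. The rank is again at most $p-2$.
- For $u_a$, we have $v=Te_a$ and $w=e_a$. A nonzero row has the form $\{i,a\}$, where $i$ is a proper descendant of $a$ and $i\leftrightarrow a$ is absent. The rank is at most $p-2$ unless $a$ is an ancestor of every other vertex and has no bidirected edges.

If no vertex is exceptional in the last sense, take $h=h_0$. Otherwise the exceptional vertex $a$ is unique and has no parents. Each row $\{i,a\}$ of $J$ then equals $u_az_i$, and the other rows do not involve $u_a$. Hence $h_0=u_a^eh$ with $h$ free of $u_a$. Since $u_a=\omega_{aa}$ is bounded away from zero on $W$, this $h$ has the required properties. $\square$

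### B.3 Proof of Theorem 2

We bound the integral of $|h|$ over the tube, and then convert this into a bound on the tube's volume. Put $c=d_{\mathcal G}-d$.

Fix a minor $\Delta$. Let $\Psi:\mathbb R^{k_{\mathcal G}}\to\mathbb R^{k_{\mathcal G}}$ consist of the $d_{\mathcal G}$ components of $\phi$ that index its rows, together with the parameters that do not index its columns. The Jacobian determinant of $\Psi$ is $\pm\Delta$. By Bézout's theorem, the number of preimages of a point at which $\Delta\ne0$ is uniformly bounded.

By (b), $\Psi(E_\delta)$ lies in the product of a bounded set and a union of $O(\delta^{-d})$ balls of radius $2\delta$ in $\mathbb R^{d_{\mathcal G}}$. The change-of-variables formula gives
$$\int_{E_\delta}|\Delta|\le C\,|\Psi(E_\delta)|=O(\delta^c).$$
Thus the polynomial of Lemma 11 satisfies $\int_{E_\delta}|h|=O(\delta^c)$. For $0<s<1/(p-2)$, Hölder's inequality and Lemma 7 yield
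$$|E_\delta|\le\Big(\int_{E_\delta}|h|\Big)^{\frac s{1+s}}\Big(\int_W|h|^{-s}\Big)^{\frac1{1+s}}=O\big(\delta^{cs/(1+s)}\big).$$
As $s\uparrow1/(p-2)$, the exponent tends to $c/(p-1)$. Lemma 8 gives the lower bound.

In Example 2 we have $c=p-1$, so the bound is $1/2$. Lemma 10(i) shows that it is attained. $\square$

### B.4 Proof of Theorem 3

*Part (i).* We run the recursive identification of $\mathcal G$ and examine the first step that fails. Order the vertices topologically. For a covariance $\Sigma$, let $b_v(\Sigma)$ be the row vector that has entry 1 at $v$, vanishes outside $\{v\}\cup\mathrm{pa}(v)$, and solves
$$b_v\Sigma b_j^\top=0\qquad(j\in\mathrm{pa}(v)).$$
This linear system has determinant $f_v(\Sigma)=\det(e_i^\top\Sigma b_j^\top)_{i,j\in\mathrm{pa}(v)}$, where an empty determinant is 1. The function $f_v$ is rational, and it is analytic on the open set $\mathcal U_v$ where $f_1,\dots,f_{v-1}$ are successively defined and nonzero.

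Because $\mathcal G$ has no bows, the rows of $I-\Lambda$ solve these systems at $\Sigma=\phi(\theta)$. If $\phi(\theta)\in\mathcal U_v$, uniqueness shows that $b_j$ is the $j$th row of $I-\Lambda$ for all $j<v$. Since $\Sigma(I-\Lambda)^\top=M$,
$$f_v(\phi(\theta))=\det M_{\mathrm{pa}(v),\mathrm{pa}(v)}.$$
The right side has degree at most one in each rank-one coordinate, and it equals 1 at $(\Lambda,\Omega)=(0,I)$.

If some $f_v\circ\phi^*$ vanishes identically, take the first such $v$. Then $\phi^*(\theta^*)\in\mathcal U_v$ for almost every $\theta^*$, and Lemma 9 with $\mu=1$ gives the claim.

Otherwise, for almost every $\theta^*$, all the $b_v$ are analytic near $S$. They recover $\Lambda$, and hence $\Omega$, as Lipschitz functions of the covariance. The set in (1) then has diameter $O(\delta)$, so $2\lambda_{\mathcal G}(S)\ge k_{\mathcal G}\ge d_{\mathcal G}\ge d+1$.

*Part (ii).* The Gaussian model of a maximal ancestral graph consists of exactly the positive-definite covariances that satisfy its conditional independences (Richardson and Spirtes, 2002, Section 8). Each independence is the vanishing of a minor of $\Sigma$. Since $V_{\mathcal G}\not\subseteq V_{\mathcal G^*}$, one such minor $f=\det\Sigma_{A,B}$ has $f\circ\phi\not\equiv0$. By Cauchy–Binet,
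$$f\circ\phi=\sum_{A',B'}\det T_{A,A'}\,\det\Omega_{A',B'}\,\det T_{B,B'}.$$
This has degree at most two in each rank-one coordinate, so Lemma 9 applies with $\mu=2$.

*Sharpness.* The empty graph and a graph with one edge attain (i), by Lemma 10(i). In Example 1, the graph $\mathcal G^*$ is maximal ancestral with $d=9$, and the polynomial in (3) has derivative $\sigma_{22}>0$ in $\sigma_{34}$. Lemma 10(ii) with $m=2$ shows that (ii) is attained. Adding isolated vertices to both graphs preserves the gap, as shown in Appendix C.4. $\square$

## C PROOFS OF THEOREM 4 AND THE COROLLARIES

We build a matrix product that vanishes to order $m$, embed it in an ADMG, and compute the gap.

### C.1 A product that vanishes to order $m$

Let $\mathcal H$ be the DAG on the ten nodes $1,2,3,4,a_x,a_y,a_z,b_x,b_y,b_z$ with edges
$$a_x\to2,\quad1\to b_x,\quad a_y\to1,\quad2\to b_y,\quad a_z\to1,\quad2\to b_z,$$
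$$a_x\to3,\quad a_y\to3,\quad3\to4,\quad4\to b_x,\quad4\to b_y,\quad a_z\to b_z.$$
Let $N$ be a $10\times10$ matrix with free entries on the diagonal and at the edges of $\mathcal H$, and zeros elsewhere. In a topological order, $N$ is upper triangular. Put $t=N_{34}$ and $K=N^{-1}$. The entry $K_{ij}$ is a signed sum over the directed paths from $i$ to $j$. Each path contributes the product of its edge entries divided by the product of the diagonal entries at its nodes.

Write $K[\alpha,\beta]$ for the submatrix with ordered rows $\alpha$ and columns $\beta$. Set
$$o=(1,2),\qquad\alpha_x=(1,a_x),\quad\beta_x=(b_x,2),\qquad\alpha_g=(a_g,2),\quad\beta_g=(1,b_g)\quad(g=y,z).$$
For each $g\in\{x,y,z\}$, the blocks $K[o,o]$, $K[\alpha_g,o]$, and $K[o,\beta_g]$ are diagonal, and $K[\alpha_g,\beta_g]$ is triangular. All four are invertible when the free entries of $N$ other than $t$ are nonzero. Define
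$$H_g=K[o,o]\,K[\alpha_g,o]^{-1}\,K[\alpha_g,\beta_g]\,K[o,\beta_g]^{-1}.\tag{5}$$
Multiplying out gives $H_x=I+\xi_xe_2e_1^\top$ and $H_g=I+\xi_ge_1e_2^\top$ for $g=y,z$, where
$$\xi_x=\frac{K_{22}K_{a_xb_x}}{K_{a_x2}K_{1b_x}},\qquad\xi_g=\frac{K_{11}K_{a_gb_g}}{K_{a_g1}K_{2b_g}}\quad(g=y,z).$$
Every entry here comes from a single path. Up to sign, $\xi_x$, $\xi_y$, and $\xi_z$ are therefore ratios of monomials, with denominators free of $t$ and with respective numerators
$$t\,N_{11}N_{a_x3}N_{4b_x},\qquad t\,N_{22}N_{a_y3}N_{4b_y},\qquad N_{22}N_{a_zb_z}.\tag{6}$$

Define words in the letters $H_g^{\pm1}$ by
$$w_1=H_x,\qquad w_{2j}=w_jH_zw_j^{-1},\qquad w_{2j+1}=w_jH_yw_j^{-1}\qquad(j\ge1).$$
If $2^{k-1}\le m<2^k$, then $w_m$ has $2^k-1$ letters. Induction using (4) gives
$$(w_m)_{21}=\pm\,\xi_x^{2^{k-1}}\,\xi_y^{m-2^{k-1}}\,\xi_z^{2^k-1-m}.\tag{7}$$
By (6), the numerator of (7) has degree exactly $m$ in $t$ and at most $m$ in every other variable.

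Now expand every letter using (5) or its inverse, and let $L=2(2^k-1)$. This writes
$$w_mK[o,o]=K[\alpha_0,\beta_1]\,K[\alpha_1,\beta_1]^{-1}K[\alpha_1,\beta_2]\cdots K[\alpha_L,\beta_L]^{-1}K[\alpha_L,\beta_{L+1}]\tag{8}$$
for a sequence of pairs with $\alpha_0=\alpha_L=\beta_{L+1}=o$. From here on, replace $\alpha_0$ by the singleton $(2)$ and $\beta_{L+1}$ by the singleton $(1)$. The right side of (8) becomes the scalar $(w_m)_{21}K_{11}$.

### C.2 The graphs

The vertices of $\mathcal G_m$ form a left side $R\cup A$ and a right side $C\cup B$. The sets $R$ and $C$ are copies of the nodes of $\mathcal H$. The remaining vertices are split into disjoint blocks,
$$A=A_0\cup\dots\cup A_L,\qquad B=B_1\cup\dots\cup B_{L+1},$$
where $A_0$ and $B_{L+1}$ have one vertex each and all other blocks have two. The total is $20+2(2L+1)=2^{k+3}+14$. Call $A_l$ and $B_{l'}$ *linked* if $l'\in\{l,l+1\}$.

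The directed edges form complete DAGs on $R$ and on $C$, in the topological order of $\mathcal H$, together with all edges from $R$ to $A$ and from $C$ to $B$. The bidirected edges join:

- any two vertices on the same side;
- $i\in R$ and $j\in C$ whenever $N_{ij}$ is free, so that $\Omega_{RC}=N$;
- every vertex of $A_l$ to every vertex of the copy of $\alpha_l$ in $C$;
- every vertex of $B_l$ to every vertex of the copy of $\beta_l$ in $R$;
- all pairs in $A_l\times B_{l'}$ when these blocks are not linked.

The graph $\mathcal G_m^*$ omits the edge whose parameter is $t$. Write $F_l=\Omega_{A_l,\alpha_l}$ and $F'_l=\Omega_{\beta_l,B_l}$. These are square matrices with free entries.

The structural equations give
$$\Sigma_{RC}=T_{RR}NT_{CC}^\top,\quad\Sigma_{AC}=\Lambda_{AR}\Sigma_{RC}+\Omega_{AC}T_{CC}^\top,\quad\Sigma_{RB}=\Sigma_{RC}\Lambda_{BC}^\top+T_{RR}\Omega_{RB}.\tag{9}$$
The left–right block of $\Sigma$ is obtained from that of $\Omega$ by block-triangular row and column operations that preserve the Schur complement of the $R\times C$ block. Hence
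$$Z:=\Sigma_{AC}\Sigma_{RC}^{-1}\Sigma_{RB}-\Sigma_{AB}=\Omega_{AC}K\Omega_{RB}-\Omega_{AB}.$$
On linked blocks, this reads
$$Z_{l,l'}=F_l\,K[\alpha_l,\beta_{l'}]\,F'_{l'}.\tag{10}$$

Let $\mathcal U$ be the set of covariances for which $\Sigma_{RC}$ and all the $Z_{l,l}$ are invertible. On $\mathcal U$, define the scalar rational function
$$f(\Sigma)=Z_{0,1}Z_{1,1}^{-1}Z_{1,2}\cdots Z_{L,L}^{-1}Z_{L,L+1}.$$
Substituting (10) cancels all the inner factors $F_l$ and $F'_l$. By (7) and (8),
$$f\circ\phi=F_0\,(w_m)_{21}K_{11}\,F'_{L+1}=h/h',\tag{11}$$
where $h$ and $h'$ are signed monomials. The monomial $h$ has degree $m$ in $t$ and at most $m$ in each other parameter, and $h'$ is free of $t$. By continuity, $h=h'\cdot(f\circ\phi)$ on all of $\phi^{-1}(\mathcal U)$.

### C.3 Proof of Theorem 4

It remains to show that $f=0$ is locally the only constraint of $\mathcal G_m^*$. Take $\theta^*\in\Theta_{\mathcal G_m^*}$ with all free entries nonzero and all $F_l,F'_l$ invertible, which excludes only a null set. Then $S\in\mathcal U$, all linked $2\times2$ blocks of $Z$ are invertible, and $Z_{0,1}\ne0$. Thus $f$ is a nonzero linear form in $Z_{L,L+1}$. Varying $\Sigma_{A_L,B_{L+1}}$ changes only that block of $Z$, so $f$ has nonzero gradient at $S$.

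Let $\Sigma$ be close to $S$ with $f(\Sigma)=0$. We construct a parameter of $\mathcal G_m^*$ near $\theta^*$ that realizes it, in three steps.

1. Keep the off-diagonal entries of $N$ fixed, including $t=0$. By (9), $S_{RC}$ is a unit lower-triangular matrix times an invertible upper-triangular one. The nearby matrix $\Sigma_{RC}$ has a nearby factorization $L'U'$ of the same kind. Set $T_{RR}=L'$, $\operatorname{diag}N=\operatorname{diag}U'$, and $T_{CC}^\top=N^{-1}U'$. Both $T_{RR}$ and $T_{CC}$ are unit lower triangular, so the complete DAGs realize them.

2. Keep $F_0$ fixed. The row $F_0K[\alpha_0,\beta_1]$ is nonzero, so a small change of $F'_1$ matches $Z_{0,1}$. Through (10), the blocks $Z_{1,1},Z_{1,2},\dots,Z_{L,L}$ then determine $F_1,F'_2,\dots,F_L$ in turn. Put $v=K[o,o]^{-1}F_L^{-1}Z_{L,L+1}\in\mathbb R^2$. Then
$$0=f(\Sigma)=F_0\,e_2^\top w_mK[o,o]\,v.$$
At $t=0$, the matrix $w_mK[o,o]$ is invertible and upper triangular, so $v_2=0$. Setting $F'_{L+1}=v_1$ matches the last linked block.

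3. Solve (9) for $\Lambda_{AR}$ and $\Lambda_{BC}$. Choose the free entries of $\Omega_{AB}$ to match the unlinked blocks of $Z$. This matches the entire left–right block of $\Sigma$. The two within-side blocks of $\Omega$ are unrestricted, and we choose them to match the within-side blocks of $\Sigma$.

The resulting parameter tends to $\theta^*$ as $\Sigma\to S$, so $\Omega\succ0$ for $\Sigma$ close enough. The image of $\mathcal G_m^*$ therefore contains an open piece of the hypersurface $\{f=0\}$. By (11), $f\circ\phi^*\equiv0$ and $f\circ\phi\not\equiv0$. Hence
$$d_{\mathcal G_m^*}=\binom{p+1}2-1,\qquad d_{\mathcal G_m}=\binom{p+1}2,$$
and the pair is nested. Applied to (11), Lemma 9 gives a gap of at least $1/(2m)$, and Lemma 10(ii) gives equality. $\square$

### C.4 Proofs of the corollaries

*Proof of Corollary 5.* Exact gaps add under disjoint unions. Indeed, the covariance map of a union is the product of the two maps. The prior support lies in a product of compact sets and contains a product neighborhood of $\theta^*$, so the exponents in (1) add, as do the dimensions. By the same argument, an isolated vertex adds $1/2$ to both terms of $\gamma$ and leaves the gap unchanged.

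A union of $2r$ copies of $(\mathcal G_m^*,\mathcal G_m)$ thus has gap exactly $r/m$, which gives every positive rational.

The lower bound on $\gamma_p$ is Theorem 2. For the upper bound, take the largest $k$ with $2^{k+3}+14\le p$, and let $m=2^k-1$. Maximality gives $m>(p-30)/16$. Padding the pair of Theorem 4 with isolated vertices yields $\gamma_p\le1/(2m)<8/(p-30)$. $\square$

*Proof of Corollary 6.* Consider a graph $\mathcal G$ outside $\mathrm{AEC}(\mathcal G^*)$. Its WBIC and its negative log evidence are both at least the minimum of the negative log-likelihood over $W_{\mathcal G}$. If $S\notin\phi_{\mathcal G}(W_{\mathcal G})$, the uniform law of large numbers on this compact set shows that both scores exceed those of $\mathcal G^*$ by order $n$.

Otherwise, for almost every $\theta^*$, the pair $(\mathcal G^*,\mathcal G)$ is nested. By (2) and Theorem 2, both score differences are at least
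$$\Big(\frac1{2(p-1)}-o_P(1)\Big)\log n.$$
Summing the posterior odds over the finite family proves (i). Errors of size $\eta\log n$ change a score difference by at most $2\eta\log n$, which proves (ii). In (iii), both differences equal $(1/(2m)+o_P(1))\log n$ by Theorem 4. This gives the stated posterior probability, and opposite errors of size $\eta\log n$ reverse the ranking once $2\eta>1/(2m)$. $\square$
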